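# Black-Box Predictability Is Self-Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of a prediction problem is obtained by exchanging concepts with examples [19]. We ask when an efficient predictor for a problem yields one for its dual, and we answer this for problems whose evaluation algorithm calls an arbitrary black box. Such a problem can be predicted from polynomially many examples and calls, for every box and every distribution, if and only if its dual can.

The reason is a combinatorial characterization. Let Δ be the largest $d$ for which some $d$ representations and $d$ words can be given all $2^{d^2}$ membership tables by varying the box. A problem is predictable exactly when Δ is polynomially bounded, or equivalently, when some Boolean matrix of polynomial size never occurs as a membership table. One algorithm handles all predictable problems, every other problem admits a reduction from table lookup, and quantum calls give at most a polynomial saving. Agnostic prediction has a similar self-dual characterization.

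Under standard cryptographic assumptions, duality fails if the box is promised to be a permutation, and it fails in the mistake-bounded model.

## 1 Introduction

A prediction problem can be pictured as a table. Its rows are representations of concepts, its columns are words, and an entry says whether the word belongs to the concept. A predictor sees randomly chosen entries of an unknown row and must guess another entry of that row. The number of examples it needs is governed by the VC dimension [7]. The computation it needs is not: the hard problems of Pitt and Warmuth [19] all have polynomial VC dimension.

### Duality

Near the end of [19], Pitt and Warmuth transpose the table, following Assouad [2], and call the result the *dual* problem. A problem and its dual have the same evaluation problem, and the duals of their prediction-complete problems are again complete. They suggest that duality might help in determining the complexity of prediction. This leads to our question. *When does an efficient predictor for a problem give one for its dual?*

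There is little reason to expect that it should. A predictor for rows is shown many words and no representations, while a predictor for columns is shown many representations and no words. Indeed, a one-way permutation gives an easy counterexample (Section 7).

That counterexample uses a special property of its subroutine, injectivity. We study problems whose entries are computed with the help of a subroutine about which nothing is promised. The subroutine might be the generator inside a pseudorandom function, as in the problem $R_{HARD}$ of [19], or a fixed model on which a family of classifiers is built. The predictor may call the subroutine, is charged for each call, and must succeed whatever the subroutine computes. We show that in this setting predictability always passes to the dual.

### Previous results

Assouad [2] bounded the dual VC dimension by an exponential in the primal one. Sherstov [22] showed that the statistical query dimensions of a matrix and its transpose are polynomially related. Vadhan [23] showed that learning a class is equivalent to refuting systems of constraints from its dual. In that equivalence the same row is unknown on both sides, so it does not give a predictor for columns. Learning with an oracle that tests whether a sample is consistent is studied in [11, 16]. Our predictors have no such oracle, and most of the work lies in building an approximate one.

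The parameter we use is the $\mathrm{VC}_2$ dimension, which is implicit in work of Shelah and was developed by Chernikov, Palacín and Takeuchi [9]. It characterizes a model in which an unknown binary relation is learned from whole rows and columns under a product distribution (see Chernikov and Towsner [10] and their references). We know of no earlier connection between this parameter and the computational cost of ordinary distribution-free prediction.

The Sauer–Shelah lemma for $\mathrm{VC}_2$ dimension $d$ [9] says something about $D\times D$ tables only when $D$ is exponential in $d$. This is unavoidable for general families: if $D\le 2^{d/3}$, almost every $D\times D$ matrix has no all-ones submatrix of side $d$.

### A combinatorial approach

Our proof has two parts. The first is a Sauer–Shelah lemma with *polynomial* bounds for tables in which each entry is computed by few queries. The second is a procedure that repeatedly guesses an explanation of a sample and checks the guess against the box. We show that either this procedure rejects half of all labelings, which suffices for prediction, or its guesses can be assembled into many different tables. The first part then produces a square subtable whose entries the box controls independently. Such a subtable defeats predictors for rows and for columns alike.

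Section 2 defines the model, and Section 3 states the main theorems. Section 4 proves the combinatorial lemma. Sections 5 and 6 give the lower and upper bounds. Section 7 gives consequences and counterexamples, and Section 8 lists open problems.

## 2 Black-Box Predictability

All strings are binary. A *box* is a function $O:\{0,1\}^*\to\{0,1\}$, and its arguments are called *positions*. A subroutine with longer outputs is read one bit at a time.

**Definition 2.1** A *black-box prediction problem* $R$ is given by a deterministic oracle algorithm $E$, its *evaluator*, and a nondecreasing polynomial $q\ge1$. For every box $O$, representation $r$ and word $w$, the computation $E^O(r,w)$ outputs 0 or 1 after at most $q(|r|,|w|)$ queries. The concept denoted by $r$ is $c^O(r)=\{w:E^O(r,w)=1\}$. The *dual* $R^*$ is obtained by exchanging the two arguments of $E$.

A *predictor* is a randomized algorithm that receives parameters $s,n,\epsilon$, some labeled examples and a test word. It may query the box, and it outputs a bit. Fix a box $O$ and a distribution $\mathcal D$ on pairs $(w,b)$ with $|w|\le n$ and $b\in\{0,1\}$. Let *opt* be the least error on $\mathcal D$ of a concept $c^O(r)$ with $|r|\le s$. Let *err* be the probability that the predictor misses the test label, when the examples and the test pair are drawn independently from $\mathcal D$.

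**Definition 2.2** $R$ is *agnostically predictable* if there are a predictor and a polynomial $p$ such that, for all $s,n,\epsilon,O$ and $\mathcal D$, the predictor uses at most $p(s,n,1/\epsilon)$ examples and queries, and $\mathit{err}\le \mathit{opt}+\epsilon$. $R$ is *predictable* if this holds whenever $\mathit{opt}=0$.

**Comments:** Predictability is the notion of [19] with queries counted in place of time. We say *polynomially predictable* when time is counted. We also consider predictors that make quantum queries to the box. Their examples remain classical.

Our lower bounds allow unlimited computation. When $E$ runs in polynomial time, our predictors run in polynomial time with an oracle for SAT, which has no access to the box. Thus the model isolates the hardness that would remain if $\mathcal P=\mathcal{NP}$. It says nothing about problems such as DNF that use no box.

## 3 The Grid Dimension

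**Definition 3.1** An $(s,n)$-*grid* of side $D$ consists of representations $r_1,\dots,r_D$ of length at most $s$ and words $w_1,\dots,w_D$ of length at most $n$, with repetitions allowed. Its *cells* are the pairs $(i,j)$. Its *patterns* are the matrices $\big(E^O(r_i,w_j)\big)_{i,j}$, as $O$ ranges over all boxes.

For $0<\alpha\le1$, let $\Delta_\alpha(s,n)$ be the largest side $D$ of an $(s,n)$-grid with at least $2^{\alpha D^2}$ patterns, or 0 if there is none. The *grid dimension* is $\Delta=\Delta_1$.

The grid dimension is the $\mathrm{VC}_2$ dimension of the family of relations $E^O$.

**Theorem 3.2** *For every black-box prediction problem $R$, the following are equivalent.*

1. *$R$ is predictable.*
2. *$R$ is predictable with quantum queries.*
3. *$\Delta(s,n)$ is bounded by a polynomial in $s$ and $n$.*
4. *For all $s,n$, some square Boolean matrix, of side polynomial in $s$ and $n$, is not a pattern of any $(s,n)$-grid.*
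5. *$R^*$ is predictable.*

**Theorem 3.3** *For every black-box prediction problem $R$, the following are equivalent.*

1. *$R$ is agnostically predictable.*
2. *$R$ is agnostically predictable with quantum queries.*
3. *$\Delta_\alpha(s,n)$ is bounded by a polynomial in $s$, $n$ and $1/\alpha$.*
4. *$R^*$ is agnostically predictable.*

In both theorems (1) trivially implies (2). Transposing grids shows that $\Delta_\alpha(s,n)$ for $R^*$ equals $\Delta_\alpha(n,s)$ for $R$. Hence the statements about $R^*$ follow from the equivalence of (1) and (3). The remaining implications are proved in Sections 5 and 6.

### Examples

- $R_{TABLE}$ has $E^O(r,w)=O(\langle r,w\rangle)$. Here $\Delta(s,n)\ge2^{\min(s,n)}$, so the problem is not predictable.
- $R_{FEATURE}$ is any problem whose evaluator uses the box only to compute $k$ bits from $r$ alone and $k$ bits from $w$ alone, for a polynomial $k$. A grid of side $D$ has at most $2^{2kD}$ patterns, so $\Delta_\alpha\le2k/\alpha$. The problem is agnostically predictable.
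- Suppose that the concepts have VC dimension $O(\log(s+n))$ under every box. A grid with all patterns on $d\times d$ cells gives VC dimension at least $\lfloor\log_2 d\rfloor$ under some box. So Δ is polynomial and the problem is predictable, however the evaluator mixes $r$ and $w$ in its queries.

## 4 Free Cells

Through Section 6 we fix $s$ and $n$, and write $q=q(s,n)$, which we take to be an integer.

A *certificate* for a cell $(i,j)$ is the partial assignment formed by the queries and answers of $E^O(r_i,w_j)$, for some box $O$. Its *value* is the output of that computation. Two partial assignments *conflict* if they give different bits to some position. A family of partial assignments with no conflicting pair extends to a box.

**Definition 4.1** A set $F$ of cells is *free* if we can choose two certificates for each cell of $F$, one of each value, so that certificates chosen for different cells never conflict.

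**Lemma 4.2** *If $F$ is free, there are boxes $O_y$, for $y\in\{0,1\}^F$, such that the pattern of $O_y$ equals $y$ on $F$. Moreover, for each position $x$, the bit $O_y(x)$ is constant or depends on a single coordinate of $y$.*

**Proof:** Say that $x$ belongs to the cell $c$ if the two certificates of $c$ give $x$ different bits. No certificate of another cell can then mention $x$, since it would conflict with one of the two. Let $O_y(x)$ be the bit given by the certificate of $c$ with value $y_c$.

If $x$ belongs to no cell, all chosen certificates that mention it agree. Let $O_y(x)$ be their common bit, or 0 if there are none. Then $O_y$ extends the certificate of value $y_c$ for every $c\in F$. □

The next lemma converts a count of patterns into a free set, with almost no loss in density. Its proof conditions on some rows and columns until the remaining cells are nearly independent. This device comes from the theory of exchangeable arrays [1], and its entropy form is used in correlation rounding [20]. Put

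$$D_0(d,\delta)=10^5\,d^5q^2\delta^{-6}.$$

**Lemma 4.3** *Let $d\ge1$ be an integer, $0<\delta\le1$, and $D\ge D_0(d,\delta)$. Every grid of side $D$ with at least $2^{\alpha D^2}$ patterns has a subgrid of side $d$ containing a free set of at least $(\alpha-\delta)d^2$ cells.*

**Proof:** We may assume $\alpha>\delta$. Put

$$\beta=(\delta/6)^2,\qquad \eta=\frac{\delta\beta^2}{6d^4},\qquad K=\lceil q/\eta\rceil .$$

Since $K\le2q/\eta$ and $12\cdot6^5<10^5$, we have $D\ge6Kdq/\delta$.

Select one box for each pattern, and let $O$ be uniform among the selected boxes. Independently, put the rows and the columns in uniformly random orders. All entropies below are in bits and are conditional on the two orders. They are therefore unchanged by permuting row indices or column indices.

Let $Z_c$ be the certificate that $O$ gives to cell $c$, and let $Y_c$ be its value. Since $Z_c$ is a leaf of a binary decision tree of depth at most $q$, we have $H(Z_c)\le q$.

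*Step 1: making the cells nearly independent.* For $0\le t<D$, let $h_t$ be the entropy of $Z_c$ given the certificates of all other cells in a subgrid of side $t+1$ containing $c$. By symmetry this depends only on $t$. Conditioning does not increase entropy, so $q\ge h_0\ge h_1\ge\dots\ge0$. Hence some $t\in\{0,d,\dots,(K-1)d\}$ satisfies $h_t-h_{t+d}\le\eta$.

Let $S=\{t+1,\dots,t+d\}^2$, and let $W$ list the certificates of the cells in $\{1,\dots,t+d\}^2\setminus S$. Take distinct cells $c,c'\in S$.

The row and column of $c$, with the first $t$ rows and columns, form a subgrid of side $t+1$. All its cells other than $c$ are listed in $W$, so $H(Z_c\mid W)\le h_t$. On the other hand, $c'$ and the cells of $W$ lie with $c$ in a subgrid of side $t+d$, so $H(Z_c\mid W,Z_{c'})\ge h_{t+d-1}\ge h_{t+d}$. Therefore

$$I(Z_c;Z_{c'}\mid W)\le\eta. \tag{1}$$

*Step 2: the values keep their entropy.* Let $W^+$ list the certificates of all cells in the first $t$ rows or the first $t$ columns of the whole grid. It includes $W$, and $H(W^+)\le2tDq$. The pattern has entropy at least $\alpha D^2$, and it is determined by $W^+$ and the values of the remaining cells. By subadditivity and symmetry, for $c\in S$,

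$$\alpha D^2\le2tDq+D^2\,H(Y_c\mid W^+).$$

Thus $H(Y_c\mid W)\ge\alpha-2tq/D\ge\alpha-\delta/3$.

Let $\omega$ be the outcome of $W$ and the two orders, and let $\mu_c$ be the distribution of $Z_c$ given $\omega$. Call $c$ *balanced* if both values have probability at least $\beta$ under $\mu_c$. If $c$ is not balanced, its value has entropy at most $2\sqrt\beta=\delta/3$ given $\omega$. Therefore

$$\Pr_\omega[c\text{ is balanced}]\ge\alpha-2\delta/3. \tag{2}$$

*Step 3: choosing the certificates.* Let $\pi(\omega)$ be the probability that independent draws from $\mu_c$ and $\mu_{c'}$ conflict. The actual certificates $Z_c$ and $Z_{c'}$ come from one box and never conflict. So the relative entropy of their joint distribution with respect to $\mu_c\times\mu_{c'}$ is at least $-\log_2(1-\pi(\omega))\ge\pi(\omega)$. Averaging over $\omega$ and using (1) gives $\mathbf E\,\pi(\omega)\le\eta$.

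Now draw $\omega$. For each balanced $c\in S$ and each $b\in\{0,1\}$, independently draw a certificate from $\mu_c$ conditioned on having value $b$. This conditioning multiplies probabilities by at most $1/\beta$. There are at most $d^4/2$ pairs of cells, each with at most four pairs of certificates. So the probability of any conflict between different cells is at most $2d^4\eta/\beta^2=\delta/3$.

Let $X$ be the fraction of cells of $S$ that are balanced, minus 1 if such a conflict occurs. By (2), $\mathbf E X\ge\alpha-\delta>0$. In an outcome with $X\ge\alpha-\delta$ there is no conflict, and the balanced cells form the required free set. □

## 5 Unpredictable Problems

A large free set lets us hide the target among many rows that look alike.

**Lemma 5.1** *Suppose a grid of side $d$ has a free set $F$ of $\varphi d^2$ cells. For any predictor using $m$ examples and $T$ quantum queries, there are a box and a distribution with*

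$$\mathit{err}-\mathit{opt}\ \ge\ \frac\varphi2-\frac m{2d}-\frac{2T}{\sqrt d}.$$

*If $\varphi=1$, then also $\mathit{opt}=0$.*

**Proof:** Choose $y\in\{0,1\}^F$, $v\in\{0,1\}^d$ and a row $i$ uniformly and independently. Obtain $y'$ from $y$ by setting $y'_{ij}=v_j$ for all $j$ with $(i,j)\in F$. Use the box $O_{y'}$ of Lemma 4.2, and the distribution of $(w_j,v_j)$ for uniform $j$.

The concept $r_i$ is correct at index $j$ if $(i,j)\in F$. Otherwise $v_j$ is independent of $y'$, and $r_i$ is correct with probability $1/2$. So the mean of *opt* is at most $(1-\varphi)/2$, and $\mathit{opt}=0$ always if $\varphi=1$.

Suppose first that the predictor is run with $O_y$ in place of $O_{y'}$. The test index occurs among the examples with probability at most $m/d$. If it does not, its label is independent of everything the predictor sees. So the mean error is at least $1/2-m/(2d)$.

Fix $y$, $v$, the examples and the test word. The run with $O_y$ does not depend on $i$. Let $P_i$ be the set of positions whose bits depend on a cell of row $i$. These sets are disjoint, and $O_y$ and $O_{y'}$ differ only on $P_i$. Let $a_{t,i}$ be the squared amplitude that the $t$-th query places on $P_i$, so that $\sum_i a_{t,i}\le1$.

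By the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [4], replacing $O_y$ by $O_{y'}$ moves the final state by at most $2\sum_t\sqrt{a_{t,i}}$ in norm. It changes the error probability by no more than this. By the Cauchy–Schwarz inequality, the mean of this bound over $i$ is at most $2T/\sqrt d$. The claimed inequality thus holds on average, and hence for some $y,v,i$. □

**Proof that (2) implies (3) in Theorems 3.2 and 3.3:** Let $0<\alpha\le1$, with $\alpha=1$ for Theorem 3.2. Run the predictor with $\epsilon=\alpha/8$, and let $p\ge1$ bound its numbers of examples and queries. Put $d=\lceil(20p/\alpha)^2\rceil$, so that $p/(2d)+2p/\sqrt d<\alpha/8$.

For Theorem 3.2, suppose $\Delta\ge D_0(d,1/(2d^2))$. Lemma 4.3 gives a grid of side $d$ with a free set of at least $d^2-1/2$ cells, that is, all of them. Lemma 5.1 then gives $\mathit{opt}=0$ and $\mathit{err}>\epsilon$, a contradiction.

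For Theorem 3.3, suppose $\Delta_\alpha\ge D_0(d,\alpha/2)$. Lemma 4.3 gives $\varphi\ge\alpha/2$, and Lemma 5.1 gives $\mathit{err}-\mathit{opt}>\alpha/4-\alpha/8=\epsilon$, again a contradiction.

Both values of $D_0$ are polynomial in $s$, $n$ and $1/\alpha$. □

## 6 Predictable Problems

In general a predictor cannot afford to find a concept consistent with its sample. We use a test that only tries to *disprove* consistency, and that accepts after a fixed number of unsuccessful attempts. Its loop resembles the simulation of certificates in [6] and the attack on key agreement in [8]. Unlike those procedures, it need not make any progress toward the true computation.

The test receives words $w_1,\dots,w_D$, labels $b\in\{0,1\}^D$ and an integer tolerance $u\ge0$. A *fit* is a pair $(r,\kappa)$, where $|r|\le s$ and $\kappa$ is a union of nonconflicting certificates for $(r,w_1),\dots,(r,w_D)$ whose values differ from $b$ in at most $u$ places. A fit need not agree with the actual box.

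**Procedure TEST.** Repeat the following $L=D^3q$ times, and then accept.

1. Find the first fit $(r,\kappa)$ that does not conflict with the answers received so far. If there is none, reject.
2. Query the box at every position mentioned by $\kappa$.

TEST is deterministic and makes at most $D^4q^2$ queries. If some concept $c^O(r)$ with $|r|\le s$ differs from $b$ in at most $u$ places, its true computations always supply a fit, so TEST accepts.

A fit is specified by $r$ and $D$ strings of answers, and we order fits lexicographically by this description. If $E$ runs in polynomial time, step 1 takes polynomial time with an oracle for SAT.

**Lemma 6.1** *Suppose that, for some box $O$ and words $w_1,\dots,w_D$, TEST accepts more than half of all $b\in\{0,1\}^D$. Then some grid of side $D$ has at least $2^{D^2-(s+2)D}/V$ patterns, where $V$ is the number of $D\times D$ Boolean matrices with at most $uD$ ones.*

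**Proof:** Call a fit *wrong* at a position $x$ if it gives $x$ a bit different from $O(x)$. In one run of TEST, at most one round has a fit that is wrong at $x$, because $x$ is queried in that round and later fits respect the answer.

Let $b^1,\dots,b^D$ be accepted labelings. For each $i$ independently, let $(r_i,\kappa_i)$ be the fit from a uniformly random round of the run on $b^i$. If $\kappa_i$ and $\kappa_{i'}$ conflict, one of them is wrong at a position mentioned by the other. A fixed $\kappa_{i'}$ mentions at most $Dq$ positions, so $\kappa_i$ is wrong at one of them with probability at most $Dq/L$. The probability of any conflict is thus at most $D(D-1)Dq/L<1$.

Choose fits with no conflict, and extend their union to a box. On the grid $r_1,\dots,r_D;\,w_1,\dots,w_D$, the pattern of this box differs in at most $uD$ cells from the matrix with rows $b^1,\dots,b^D$.

There are more than $2^{D(D-1)}$ such matrices, and fewer than $2^{(s+1)D}$ sequences $r_1,\dots,r_D$. Each pair of a sequence and a pattern accounts for at most $V$ matrices. So some sequence has the stated number of patterns. □

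The passage from a test to a weak predictor is known [16, 18, 23]. We include the short argument.

**Lemma 6.2** *Suppose that TEST accepts at most half of the labelings of any $D$ words, and accepts $D$ independent examples from $\mathcal D$ with probability at least $3/4$. Then one call of TEST suffices to predict with error at most $1/2-1/(4D)$.*

**Proof:** Let $p_k$ be the acceptance probability when the first $k$ examples keep their labels and the others get independent uniform labels. Then $p_D-p_0\ge1/4$.

Choose $k$ uniformly from $\{1,\dots,D\}$. Put the test word in place $k$ with a uniform label $g$. Fill the earlier places with labeled examples, and the later places with examples whose labels have been replaced by uniform bits. Predict $g$ if TEST accepts, and $1-g$ otherwise.

Given $k$, TEST accepts with probability $p_{k-1}$. It accepts with probability $p_k$ when $g$ is correct, and hence with probability $2p_{k-1}-p_k$ when $g$ is incorrect. The prediction is therefore right with probability $1/2+p_k-p_{k-1}$. Averaging over $k$ proves the lemma. □

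Fixing the examples and coins of this predictor gives a hypothesis, which is evaluated by one call of TEST. By Markov's inequality its error is at most $1/2-1/(8D)$ with probability at least $1/(4D)$. Polynomially many trials, checked on fresh examples, yield a hypothesis of error at most $1/2-1/(16D)$ with high probability.

We now use two boosting theorems, for a weak learner whose hypotheses have error at most $1/2-\theta$. Both use the learner and its hypotheses only as subroutines, with overhead polynomial in $1/\theta$ and $1/\epsilon$.

- If the weak learner succeeds whenever $\mathit{opt}=0$, then error $\epsilon$ can be achieved whenever $\mathit{opt}=0$ (Schapire [21]).
- If it succeeds whenever $\mathit{opt}\le1/2-a$, then error $\mathit{opt}+a+\epsilon$ can be achieved on every distribution (Feldman [12, Theorem 1.1]).

**Proof of Theorem 3.2:** Assume (3). Let $d>\Delta(s,n)$ be a polynomially bounded integer, and put

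$$D=\big\lceil\max\{D_0(d,1/(3d^2)),\ 3d^2(s+n+2)\}\big\rceil .$$

We claim that

$$\text{every grid of side }D\text{ has fewer than }2^{D^2-(s+n+2)D}\text{ patterns.} \tag{$*$}$$

Otherwise Lemma 4.3, with $\alpha=1-1/(3d^2)$ and $\delta=1/(3d^2)$, gives a grid of side $d$ with a free set of more than $d^2-1$ cells. By Lemma 4.2 this grid has all $2^{d^2}$ patterns, contrary to $d>\Delta$.

Take $u=0$, so that $V=1$. By $(*)$ and Lemma 6.1, TEST accepts at most half of the labelings of any $D$ words, under any box. It accepts every sample when $\mathit{opt}=0$. Lemma 6.2 and Schapire's theorem give (1).

There are fewer than $2^{(s+n+2)D}$ grids of side $D$. By $(*)$ they have fewer than $2^{D^2}$ patterns in all, which gives (4). Conversely, if some matrix of side $d$ is never a pattern, then $\Delta<d$. So (4) implies (3). □

**Proof of Theorem 3.3:** Assume (3), let $\epsilon\le1$, and put $\gamma=\epsilon/8$. Choose a polynomially bounded $D$ with $D>\Delta_{\gamma^2}(s,n)$ and $D\ge(s+2)/\gamma^2$. Let $u=\lfloor(1/2-\gamma)D\rfloor$.

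By Hoeffding's inequality, $V\le2^{D^2-2\gamma^2D^2}$. If TEST accepted more than half of the labelings of some $D$ words, Lemma 6.1 would give a grid with at least $2^{2\gamma^2D^2-(s+2)D}\ge2^{\gamma^2D^2}$ patterns. This contradicts the choice of $D$.

If $\mathit{opt}\le1/2-2\gamma$, the best concept makes more than $u$ errors on $D$ examples with probability at most $\exp(-2\gamma^2D)<1/4$. So Lemma 6.2 applies. Feldman's theorem, with accuracy $\epsilon/4$ and failure probability $\epsilon/2$, gives $\mathit{err}\le \mathit{opt}+2\gamma+3\epsilon/4=\mathit{opt}+\epsilon$. □

## 7 Duality and Its Limits

Pitt and Warmuth prove hardness by reductions. In our model this method is complete, and one starting problem is enough.

**Corollary 7.1** *$R$ is unpredictable if and only if the following holds for every polynomial $p$. There are $s$, $n$, an $(s,n)$-grid of side $d>p(s,n)$, and boxes $O_y$ for $y\in\{0,1\}^{d\times d}$, such that*

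$$E^{O_y}(r_i,w_j)=y_{ij}\quad\text{for all }y,i,j,$$

*and each bit of $O_y$ is a constant, an entry of $y$, or the negation of an entry.*

**Proof:** If $R$ is unpredictable, then Δ exceeds every polynomial somewhere. Apply Lemma 4.3 with $\alpha=1$ and $\delta=1/(2d^2)$, and then Lemma 4.2. Conversely, such grids show that Δ is not polynomially bounded. □

The maps $i\mapsto r_i$ and $j\mapsto w_j$ are the representation and word transformations of a nonuniform reduction from lookup in a $d\times d$ table.

We can also return to the original definition, in which time is counted.

**Corollary 7.2** *There is an oracle relative to which every problem with polynomial-time evaluation is polynomially predictable if and only if its dual is, although not all such problems are polynomially predictable.*

**Proof:** The oracle consists of a PSPACE-complete set $Q$ and a box $G$, built by finite extensions as in [6]. List all pairs $(E,A)$ of a clocked polynomial-time evaluator and predictor, each predictor with a polynomial sample bound. At the stage for $(E,A)$, let $\rho$ be the finite part of $G$ fixed so far. Suppose some box extending $\rho$ makes $A$ fail for $E$, on some parameters, target and distribution. This failure depends on finitely many positions, and we fix them so as to preserve it.

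Suppose $A$ predicts $E$ relative to the final oracle. Then $A$ succeeds for every box extending the $\rho$ of its stage. Build $Q$ into both algorithms, and let them answer queries in the domain of $\rho$ from $\rho$. The result is a predictable black-box problem that agrees with $E$ under $G$. By Theorem 3.2 its dual is predictable. The search for fits uses polynomial space, so the dual predictor runs in polynomial time with $Q$. The converse follows by dualizing again.

Fixing finitely many positions leaves the grid dimension of $R_{TABLE}$ exponential. By the same argument, $R_{TABLE}$ is not polynomially predictable relative to this oracle. □

### Boxes with a promise

The predictor must be required to work for every box. The following observation is probably folklore. It uses a feature of the hard problems of Kearns and Valiant [17]: each example carries a tag that determines the target.

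**Proposition 7.3** *If one-way permutations exist, then some polynomially predictable problem with polynomial-time evaluation has a dual that is not polynomially predictable.*

**Proof:** We may take a one-way permutation $f$ with a hard-core bit $h$. For $r\in\{0,1\}^k$, let $a(r)=h(r)\,h(f(r))\cdots h(f^{k-1}(r))$. For uniform $r$, the pair $(f^k(r),a(r))$ is pseudorandom [13]. Let $\Phi$ be a Boolean pseudorandom function [14], and let $r$ denote the concept

$$\{(f^k(r),x):x\in\{0,1\}^k,\ \Phi_{a(r)}(x)=1\}.$$

For uniform $r$ and $x$, the labels of the words $(f^k(r),x)$ are pseudorandom, so this problem is not polynomially predictable. Since $f^k$ is injective, each word lies in the concept of at most one representation. Each dual concept thus has at most one element, and memorization predicts it. The dual is the required problem. □

This construction uses $f$ only as a subroutine. No construction of that kind can start from an arbitrary one-way function, if its predictor works for all functions and its hardness proof uses the dual predictor only as a subroutine. By Theorem 3.2, such a proof would invert a random function with polynomially many queries.

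### Mistake bounds

The reductions and completeness results of [19] hold equally in the mistake-bounded model, where words arrive in an adversarial order. Duality distinguishes the two models. We use a version of the class with which Blum [5] separated them.

Let the box supply length-preserving functions $G_0$ and $G_1$. For $r\in\{0,1\}^k$, put $r[v_1\cdots v_t]=G_{v_t}(\cdots G_{v_1}(r)\cdots)$. For $j\in\{0,1\}^k$, let $z_r(j)$ list the strings $r[v0]$ for all $v$ such that $v1$ is a prefix of $j$.

- In $R_{BLUM}$, the concept denoted by $r$ consists of the words $(j,z_r(j))$ for which $r[j]$ begins with 1.

**Theorem 7.4** *For every box, the dual of $R_{BLUM}$ can be predicted in polynomial time with at most $n+1$ mistakes. Consequently, if one-way functions exist, polynomial-time mistake-bounded predictability is not preserved by duality.*

**Proof:** Order $\{0,1\}^k$ lexicographically. If $i<j$, then $z_r(j)$ determines both $z_r(i)$ and $r[i]$. To see this, let $v$ be the longest common prefix of $i$ and $j$. The list $z_r(j)$ contains $r[v0]$. Each required string either occurs in that list or is computed from $r[v0]$.

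Let the hidden word be $(j,z)$. The dual predictor answers 0 until it meets a positive example $r$, which reveals $k=|r|\le n$. It then keeps an interval of candidates for $j$, initially all of $\{0,1\}^k$. Examples of length other than $k$ are negative.

Given $r'\in\{0,1\}^k$, the set of $i$ with $z_{r'}(i)=z_r(i)$ is a nonempty initial segment, by the first paragraph. Binary search finds its last element $j'$. The label of $r'$ is 1 if $j<j'$, is 0 if $j>j'$, and is the first bit of $r'[j']$ if $j=j'$. So the label is a known threshold function of $j$. The predictor follows the majority of the candidates and discards those that prove wrong. Each mistake at least halves the interval, for a total of at most $k+1$ mistakes.

The hardness of $R_{BLUM}$ is Blum's argument. If one-way functions exist, we can take $r\mapsto G_0(r)G_1(r)$ to be a pseudorandom generator [15]. Choose $r$ uniformly, and present the words $(j,z_r(j))$ in increasing order of $j$. All earlier words and labels are computable from $z_r(j)$, and $r[j]$ is pseudorandom given $z_r(j)$, by the hybrid argument of [14] along the path $j$. So a polynomial-time predictor errs in expectation on about half of any polynomial number of these words. □

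## 8 Conclusion

### Summary of results

For problems built on an arbitrary black box, the grid dimension governs the number of queries needed for prediction, much as the VC dimension governs the number of examples. If it is polynomial, TEST and boosting give a predictor. If it is not, the problem contains arbitrary tables of superpolynomial side, and even quantum predictors fail. Neither alternative distinguishes rows from columns, so predictability is self-dual. The same holds for agnostic prediction, with dense sets of cells in place of full grids.

### Relaxations of the model

The arguments apply to each fixed $s$ and $n$. They therefore relate the costs of predicting a problem and its dual by a polynomial, up to factors polynomial in $s$ and $n$, even when both costs are superpolynomial.

The boxes used in Section 5 vanish outside polynomially many positions. So the theorems are unchanged if the predictor must work only for such boxes, provided that its cost does not depend on the box.

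### Open problems

Our polynomials are large: the sample given to TEST grows as $\Delta^{17}q^2$. What are the true exponents?

Theorem 7.4 suggests that a dimension for mistake-bounded prediction must treat rows and columns differently. Is there one, and is there one for prediction with membership queries?

Finally, the box in Proposition 7.3 is a permutation that the predictor cannot invert. Does duality return if the predictor may also query the inverse?
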